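# Your Self-Play Imitator Need Only Pay for Its Reward Class: Minimax Rates for Single-Turn Adversarial Imitation without Fresh Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play finetuning can be read as a game between a language model and a reward player. Both players reuse the prompts of one dataset, so the model may win on those prompts and lose on new ones. We determine the statistical cost of this game in the contextual bandit setting, with i.i.d. demonstrations, bounded rewards and an arbitrary expert.

For every reward class that is closed under negation and normalized to vanish at one response, the minimax imitation gap equals the worst-case Rademacher complexity of the class up to universal constants. There is no further dependence on the response space or on the KL divergence $D$ from the expert to the reference model. The rate is attained by a wrapper around any accurate solver of the training game, which is rerun for each test prompt. The same wrapper gives fast rates for the mixed $\chi^2$ game.

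In contrast, best-response self-play on reused prompts can keep a constant gap with $n\ge D/2$ demonstrations when the minimax gap is $O(n^{-1/2})$. For classes closed under negation and a known bound on $D$, we also give a computationally inefficient learner that outputs a single model and depends on $D$ only polylogarithmically.

## 1 Introduction

Post-training of large language models often starts from a fixed set of expert prompt–response pairs. Supervised finetuning (SFT) fits their likelihood. Self-play finetuning (Chen et al., 2024) goes on to generate new responses to the same prompts and trains the model against them.

Li et al. (2026) identified this procedure with adversarial imitation learning (AIL). A reward player looks for a function that separates the expert from the model, and the model moves to remove the separation. They bound the duality gap after $K$ rounds in terms of a reward radius and a KL radius, and they propose a mixed $\chi^2$ penalty on the reward. Their analysis assumes realizability and uses exact expectations over prompts.

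A real run has only $n$ prompts. Uniform convergence over the reward class controls the expert's side of the game. It does not control the model's side, because the model was fitted to the prompts on which it is tested. The usual remedies are to draw fresh prompts or to pay for the complexity of the policy. The first needs more data. The second gives up a main attraction of AIL, namely that judging a response can be much simpler than producing one. We therefore ask:

> *Can the sample complexity of self-play imitation be that of the reward player alone?*

It can, and no assumption on the expert is needed. We make three contributions.

- **A minimax characterization.** For every bounded reward class that is closed under negation and vanishes at one response, the minimax gap lies between $1/8$ and $24$ times its worst-case Rademacher complexity. The lower bound holds even with unlimited fresh prompts (Theorem 4.5).
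- **A black-box algorithm.** Running any solver on the test prompt together with a random half of a prompt pool turns its training gap into a population gap (Theorem 4.4). The generator's capacity does not enter. For the mixed $\chi^2$ game the rate is an offset Rademacher complexity. A lower bound of the same form holds for the classes above that are also closed under squaring (Theorem 5.1).
- **The role of the KL radius.** Best-response self-play on reused prompts can need a sample size linear in $D$ (Proposition 4.3). For classes closed under negation, a single finetuned model can reduce this dependence to polylogarithmic, given a bound on $D$ and unlimited computation (Theorem 6.1).

## 2 Related Works

**Imitation Learning.** Matching an expert on a class of rewards goes back to Abbeel and Ng (2004), Syed and Schapire (2007) and Ho and Ermon (2016). Bounds by the Rademacher complexity of the discriminator are known when the learned policy can be sampled afresh (Xu et al., 2020). The mixed $\chi^2$ penalty comes from Al-Hafez et al. (2023).

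Zhou et al. (2026) prove fast rates for a KL-regularized version of that game in MDPs. They use fresh episodes, a convex reward class and eluder dimensions. Our fast rate needs none of these, but concerns the one-step game without the KL term. Schlaginhaufen and Kamgarpour (2026) obtain fast KL rates for linear rewards under a curvature condition.

**Imitation from a Fixed Dataset.** The closest work is that of Joshi et al. (2025). For a finite reward class $\mathcal R$, they compete with the demonstrator using a sample size proportional to $\log|\mathcal R|$ and independent of the response space. Their argument passes through online learning, which is impossible for classes as simple as thresholds. Chakraborty and Ma (2026) study multiple responses and guarantees that hold simultaneously over the class.

Moulin et al. (2025) and Viano et al. (2026) handle general critic classes by covering the policies that repeated softmax updates can reach. This puts the number of updates into the statistical bound. For two responses our criterion is multiaccuracy. Hu et al. (2022) characterize its distribution-free sample complexity by the fat-shattering dimension, up to polynomial factors in the accuracy. We obtain universal constants, for any number of responses.

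**Bagging and Transduction.** Adding the test point to the training input is an old device (Haussler et al., 1994). Gibbs et al. (2023) use it to obtain moment conditions that hold on average over the data, for each fixed test function. Our reward player instead chooses its test after seeing the learned policy.

To handle this we combine that device with bagging (Breiman, 1996) and with the convexity argument by which Blum et al. (1999) compare cross-validation to a hold-out set. Section 6 builds on the leave-one-out analysis of bagging by Montasser (2026) and on recursive regularization (Allen-Zhu, 2018; Foster et al., 2019).

## 3 Preliminaries

Prompts and responses lie in countable sets $\mathcal X$ and $\mathcal Y$. The prompt law $\rho$ and the expert $\pi^\star$ are unknown and arbitrary. Write $Q_\pi=\rho\otimes\pi$ and $P=Q_{\pi^\star}$, and let $Qf$ be the integral of $f$ under $Q$. The learner receives $n\ge2$ i.i.d. pairs from $P$.

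**Assumption 3.1 (Bounded rewards).** Throughout, $\mathcal R$ is a class of functions $\mathcal X\times\mathcal Y\to[-1,1]$ that contains $0$.

We call $\mathcal R$ *symmetric* if $\mathcal R=-\mathcal R$. We call it *anchored* if some response $y_0$ has $r(x,y_0)=0$ for all $r$ and $x$.

**The imitation game.** For $c\in[0,1]$, define
$$
J_c(\pi,r)=P\big(r-\tfrac c2r^2\big)-Q_\pi\big(r+\tfrac c2r^2\big),\qquad \mathrm{Gap}_c(\pi)=\sup_{r\in\mathcal R}J_c(\pi,r).
$$
The case $c=0$ is the linear game of Li et al. (2026), and $\mathrm{Gap}_0(\pi)$ is their duality gap at the pair $(\pi,0)$. The case $c>0$ is their mixed $\chi^2$ game. The minimax gap is
$$
M_n(c)=\inf_{\text{learners }\hat\pi}\ \sup_{\rho,\pi^\star}\ \mathbb E\,\mathrm{Gap}_c(\hat\pi).
$$
For $c=0$, anchoring loses no generality: replacing $r$ by $(r(x,y)-r(x,y_0))/2$ only halves $J_0$.

**Reward complexity.** With independent uniform signs $\epsilon_i$, let
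$$
\mathfrak R_n(\lambda)=\sup_{z_1,\dots,z_n\in\mathcal X\times\mathcal Y}\mathbb E\sup_{r\in\mathcal R}\frac1n\sum_{i=1}^n\big(\epsilon_ir(z_i)-\lambda r(z_i)^2\big),\qquad \mathfrak R_n=\mathfrak R_n(0).
$$
For $\lambda>0$ this is the offset complexity of Liang et al. (2015). The quantity $n\mathfrak R_n$ is nondecreasing in $n$, by Jensen's inequality. For anchored classes so is $n\mathfrak R_n(\lambda)$, since one can append a point $(x,y_0)$.

## 4 Out-of-Bag View of Self-Play

### 4.1 A Training-Set Formulation

Let $\hat P$ be the empirical law of a set $\mathcal D^\star$ of demonstrations. For a multiset $U$ of prompts, put
$$
\hat Q_U^\pi=\frac1{|U|}\sum_{x\in U}\delta_x\otimes\pi(\cdot|x),\qquad
\hat J_c(\pi,r;U)=\hat P\big(r-\tfrac c2r^2\big)-\hat Q^\pi_U\big(r+\tfrac c2r^2\big).
$$
The training gap is $\widehat{\mathrm{Gap}}_c(\pi;U)=\sup_r\hat J_c(\pi,r;U)$.

**Definition 4.1.** A *solver* is any map from $(\mathcal D^\star,U)$ to a policy $\mathsf A(U)$. It is *$\xi$-accurate at level $c$* if, on every input,
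$$
\widehat{\mathrm{Gap}}_c(\mathsf A(U);U)\le\widehat{\mathrm{Gap}}_c(\pi^\star;U)+\xi .
$$

An approximate minimizer of the training gap gives such a solver for every $\xi>0$. A randomized procedure that first shuffles its prompts is also a solver, once we identify it with its mean output. The basic example is the two-stage iteration of Li et al. (2026), here with a best-responding reward player.

> **Algorithm 1: Best-Response Self-Play**
>
> 1. Set $\pi^1=\pi^{\rm ref}$.
> 2. For $k=1,\dots,K$, choose $r^k\in\arg\max_{r\in\mathcal R}\hat J_c(\pi^k,r;U)$ and set $\pi^{k+1}\propto\pi^k\exp\big((r^k+\tfrac c2(r^k)^2)/\beta\big)$.
> 3. Return $\frac1K\sum_{k=1}^K\pi^k$.

When using Algorithm 1, we assume that the maxima are attained and that ties are broken by a fixed rule.

**Proposition 4.2.** Suppose $D_{\rm KL}(\pi^\star(\cdot|x)\|\pi^{\rm ref}(\cdot|x))\le D$ for all $x$. Then Algorithm 1 with $\beta=\sqrt{K/(2D)}$ is $\sqrt{2D/K}$-accurate at level $c$.

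Winning the training game is not enough, even against a simple reward player.

**Proposition 4.3.** For every $n$ there is an instance with a symmetric anchored class, $\mathfrak R_n\le2/\sqrt n$ and $D\le2n$, with the following property. Run Algorithm 1 with $c=0$ on $n$ demonstrations and their own prompts. For every sample and every $K$ and $\beta>0$, each mixture of the iterates has $\mathrm{Gap}_0\ge1/8$.

### 4.2 A Test-Time Alternative

We keep the solver and change how it is called. Let $m=\lfloor(n+1)/3\rfloor$.

> **Algorithm 2: Out-of-Bag Self-Play**
>
> 1. Let $\mathcal D^\star$ be the first $m$ pairs. Let $x_1,\dots,x_{2m-1}$ be the prompts of the next $2m-1$ pairs.
> 2. To answer a prompt $x$, draw a uniform subset $T\subset[2m-1]$ of size $m-1$.
> 3. Run the solver on the multiset $x_T+x$, which consists of $(x_j)_{j\in T}$ and $x$.
> 4. Sample the response from the returned policy at $x$.

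The resulting policy is $\hat\pi(\cdot|x)=\mathbb E_T\,\mathsf A(x_T+x)(\cdot|x)$. Each response costs one call to the solver.

### 4.3 A Minimax Analysis

**Theorem 4.4.** Let $\hat\pi$ be the policy of Algorithm 2, for any $\rho$ and $\pi^\star$.

(a) For every solver, with $U=(x_1,\dots,x_m)$,
$$
\mathbb E\,\mathrm{Gap}_0(\hat\pi)\le\mathbb E\,\widehat{\mathrm{Gap}}_0(\mathsf A(U);U)+4\mathfrak R_m .
$$

(b) If the solver is $\xi$-accurate at level $0$, then $\mathbb E\,\mathrm{Gap}_0(\hat\pi)\le6\mathfrak R_m+\xi$. Moreover, with probability at least $1-\delta$,
$$
\mathrm{Gap}_0(\hat\pi)\le6\mathfrak R_m+\xi+5\sqrt{\log(1/\delta)/m}.
$$

**Theorem 4.5.** For every symmetric anchored class and every $n\ge2$,
$$
\tfrac18\,\mathfrak R_n\le M_n(0)\le24\,\mathfrak R_n .
$$
The lower bound also holds for learners that know $\rho$.

**Remark 4.6.** Theorem 4.4(a) assumes nothing about the solver's capacity or stability. It may train an arbitrarily large network by any heuristic. With Algorithm 1 as the solver, the expected gap is at most $6\mathfrak R_m+\sqrt{2D/K}$. Thus $D$ sets the number of rounds and has no effect on the number of demonstrations.

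**Remark 4.7.** By Theorem 4.5, unlimited fresh prompts improve the minimax gap of a symmetric anchored class by at most a constant factor. Such a class can be imitated, uniformly over prompt laws and experts, exactly when $\mathfrak R_n\to0$.

**Remark 4.8.** Theorem 4.4(a) fails if $T$ is fixed. Let prompts and expert responses be uniform on $\{\pm1\}$, and let $\mathcal R=\{0,y,-y\}$. The solver that answers $x\prod_{x'\in U}x'$ has expected training gap at most $2/\sqrt m$. With $T$ fixed, it gives every test prompt the same answer $\prod_{j\in T}x_j$, so its gap is $1$.

## 5 $\chi^2$ Out-of-Bag Self-Play

The mixed $\chi^2$ penalty gives the same algorithm a fast rate. The solver is run with half of the penalty.

**Theorem 5.1.** Let $c\in(0,1]$. If the solver is $\xi$-accurate at level $c/2$, then Algorithm 2 satisfies
$$
\mathbb E\,\mathrm{Gap}_c(\hat\pi)\le10\,\mathfrak R_m(c/16)+\xi .
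$$
If $\mathcal R$ is symmetric, anchored and closed under $r\mapsto r^2$, then
$$
\tfrac1{16}\,\mathfrak R_n(16c)\le M_n(c)\le40\,\mathfrak R_n(c/16),
$$
and the lower bound also holds for learners that know $\rho$.

Closure under squaring holds for any class made of indicators and their negatives.

**Corollary 5.2.** Let $\mathcal R$ have pseudo-dimension at most $d$, where $1\le d\le m$. With a $\xi$-accurate solver at level $0$ or $c/2$, respectively, Algorithm 2 achieves
$$
\mathbb E\,\mathrm{Gap}_0(\hat\pi)\le O\big(\sqrt{d/n}\big)+\xi,\qquad
\mathbb E\,\mathrm{Gap}_c(\hat\pi)\le O\Big(\frac{d\log(en/d)}{cn}\Big)+\xi .
$$

**Remark 5.3.** Consider binary verifiers $v(x,y)$ from a class of VC dimension $d$, with $1\le d<m$, and let $\mathrm{err}_v(\pi)=Q_\pi(1-v)$. Then $J_1(\pi,v-1)=\frac12\mathrm{err}_v(\pi)-\frac32\mathrm{err}_v(\pi^\star)$. Taking the rewards $0$ and $v-1$, and $\xi=1/n$, gives
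$$
\mathbb E\sup_v\big[\mathrm{err}_v(\hat\pi)-3\,\mathrm{err}_v(\pi^\star)\big]=O\big(d\log(en/d)/n\big).
$$
For i.i.d. demonstrations, this carries the fast rate of Joshi et al. (2025) from finite classes to VC classes, at the cost of a logarithm. The bound holds for all verifiers at once.

## 6 Single-Model Imitation Finetuning

Algorithm 2 trains at test time. We now ask for one model $\pi_w\propto\pi^{\rm ref}e^{w}$ with $w\in\operatorname{span}\mathcal R$, which is the form of an iterate of Algorithm 1 at $c=0$.

Let $\mathcal R$ be symmetric, and define the norm $\|w\|=\inf\{t\ge0:w\in t\operatorname{conv}\mathcal R\}$. Up to a term independent of $w$, the SFT loss of $\pi_w$ is
$$
f(w;x,y)=\log\mathbb E_{y'\sim\pi^{\rm ref}(\cdot|x)}e^{w(x,y')}-w(x,y).
$$
For $n\ge3$ and $D\ge1$, set
$$
B=nD,\quad L=\lceil\log_2B\rceil,\quad N=\lfloor n/L\rfloor+1,\quad W=B\operatorname{conv}\mathcal R,\quad \kappa=4L\mathfrak R_n+18L/\sqrt n .
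$$

> **Algorithm 3: Iterated Reward Averaging**
>
> Set $w_0=0$. For $s=1,\dots,L$:
>
> 1. Take $N-1$ unused demonstrations $z_1,\dots,z_{N-1}$, and let $\Omega_s(w)=2\kappa\sum_{i=0}^{s-1}\|w-w_i\|$.
> 2. For each $T\subseteq[N-1]$, let $w_T\in W$ minimize, to within $1/n$,
> $$\tfrac2N\sum_{j\in T}\big(f(w;z_j)+\Omega_s(w)\big)+\kappa\|w-w_{s-1}\|.$$
> The choice depends only on this objective.
> 3. Let $w_s$ be the average of all the $w_T$.
>
> Return $\pi_{w_L}$.

**Theorem 6.1.** Let $\mathcal R$ be symmetric, $n\ge3$ and $D\ge1$. Suppose $\mathbb E_xD_{\rm KL}(\pi^\star(\cdot|x)\|\pi^{\rm ref}(\cdot|x))\le D$. Then
$$
\mathbb E\,\mathrm{Gap}_0(\pi_{w_L})\le\lceil\log_2(nD)\rceil^2\Big(16\,\mathfrak R_n+\frac{82}{\sqrt n}\Big).
$$

| Learner | Expected $\mathrm{Gap}_0$ |
|---|---|
| Algorithm 1 on reused prompts | can be $\ge1/8$ when $\mathfrak R_n\le2/\sqrt n$ and $D\le2n$ |
| Algorithm 3 (one model) | $O\big(\log^2(nD)\,(\mathfrak R_n+n^{-1/2})\big)$ |
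| Algorithm 2 ($\xi$-accurate solver) | $\le24\mathfrak R_n+\xi$ |
| Any learner, even knowing $\rho$ | $\ge\mathfrak R_n/8$ in the worst case |

**Table 1: Overview of the results** for symmetric anchored classes.

## 7 Conclusion

For bounded symmetric anchored rewards, the statistical cost of the single-turn imitation game is the Rademacher complexity of the reward player. Best-response self-play can miss this rate by overfitting its prompts. Adding the test prompt and resampling the others recovers it for any accurate solver, and the mixed $\chi^2$ penalty then gives fast rates.

## Limitations

The results are theoretical and assume i.i.d. demonstrations in a contextual bandit. Algorithm 2 reruns its solver for each response, and Algorithm 3 as written takes exponential time. We do not know whether a single model must depend on $D$ at all.

The lower bounds require the stated closure conditions. Proposition 4.3 concerns exact best responses and does not cover every regularized reward update. Finally, the gain is largest when the reward class is simpler than the policy class, which need not hold for implicit rewards.

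## A Proof of the Upper Bounds in Theorems 4.4, 4.5 and 5.1

For a law $Q$, let $Q^{(m)}$ and $\tilde Q^{(m)}$ be the empirical laws of two independent i.i.d. samples of size $m$.

### A.1 Key Lemmas

Let $I$ be a uniform $m$-element subset of $[2m-1]$, and define
$$
\hat Q=\mathbb E_I\,\hat Q^{\mathsf A(x_I)}_{x_I}.
$$
This measure records what the solver does on its own training prompts. The first lemma shows that it approximates $Q_{\hat\pi}$ as well as an i.i.d. sample would.

**Lemma A.1 (Out-of-bag domination).** Let $(g_r,h_r)_{r\in\mathcal R}$ be uniformly bounded functions, and let $\phi:\mathbb R\to\mathbb R$ be convex and nondecreasing. Put $\Psi(Q,Q')=\phi\big(\sup_r\{Qg_r+Q'h_r\}\big)$. Then, for every solver,
$$
\mathbb E\,\Psi(Q_{\hat\pi},\hat Q)\le\sup_Q\mathbb E\,\Psi(Q,Q^{(m)}).
$$

*Proof.* Condition on $\mathcal D^\star$, which is independent of the prompt pool. For $|T|=m-1$, define
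$$
\pi_T(\cdot|x)=\mathsf A(x_T+x)(\cdot|x),\qquad O_T=\frac1m\sum_{j\notin T}\delta_{x_j}\otimes\pi_T(\cdot|x_j).
$$
By definition, $Q_{\hat\pi}=\mathbb E_TQ_{\pi_T}$.

The map $(T,j)\mapsto(T\cup\{j\},j)$ is a bijection from the pairs with $|T|=m-1$ and $j\notin T$ to the pairs $(I,j)$ with $|I|=m$ and $j\in I$. Under it, $\pi_T(\cdot|x_j)=\mathsf A(x_I)(\cdot|x_j)$. Averaging over all pairs gives $\hat Q=\mathbb E_TO_T$. Since $\Psi$ is jointly convex,
$$
\Psi(Q_{\hat\pi},\hat Q)\le\mathbb E_T\,\Psi(Q_{\pi_T},O_T).
$$

Now fix $T$ and condition on $x_T$. The policy $\pi_T$ is then fixed, and the other $m$ prompts are i.i.d. from $\rho$. Draw $y_j\sim\pi_T(\cdot|x_j)$ independently for $j\notin T$. The pairs $(x_j,y_j)$ are i.i.d. from $Q_{\pi_T}$, and their empirical law has mean $O_T$ given the prompts. Jensen's inequality yields $\mathbb E\,\Psi(Q_{\pi_T},O_T)\le\mathbb E\,\Psi(Q_{\pi_T},Q_{\pi_T}^{(m)})$. Bound this by the supremum over $Q$ and remove the conditioning. ∎

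**Lemma A.2 (Symmetrization).** Let $\varphi$ be $\ell$-Lipschitz on $[-1,1]$, and let $\lambda\ge0$. For every $Q$,
$$
\mathbb E\sup_r\Big\{(Q^{(m)}-\tilde Q^{(m)})\varphi(r)-\lambda(Q^{(m)}+\tilde Q^{(m)})r^2\Big\}\le2\ell\,\mathfrak R_m(\lambda/\ell).
$$

*Proof.* Swap the $i$th points of the two samples according to the sign $\epsilon_i$. This preserves their joint law and the quadratic term. Splitting the supremum bounds the left side by
$$
2\,\mathbb E\sup_r\frac1m\sum_i\big(\epsilon_i\varphi(r(z_i))-\lambda r(z_i)^2\big).
$$
Now apply the contraction inequality in the form of Meir and Zhang (2003): for any bounded function $b$,
$$
\mathbb E\sup_r\Big\{b(r)+\sum_i\epsilon_i\varphi(r(z_i))\Big\}\le\mathbb E\sup_r\Big\{b(r)+\ell\sum_i\epsilon_ir(z_i)\Big\}.\qquad∎
$$

### A.2 Detailed Proof

For $c\in[0,1]$, define
$$
\begin{aligned}
X_1&=\sup_r\big\{P(r-\tfrac c2r^2)-\hat P(r-\tfrac c4r^2)\big\},\\
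X_2&=\mathbb E_I\,\widehat{\mathrm{Gap}}_{c/2}(\pi^\star;x_I),\\
X_3&=\sup_r\big\{\hat Q(r+\tfrac c4r^2)-Q_{\hat\pi}(r+\tfrac c2r^2)\big\}.
\end{aligned}
$$
Add and subtract $\hat P(r-\frac c4r^2)$ and $\hat Q(r+\frac c4r^2)$ in $J_c(\hat\pi,r)$. This gives
$$
\mathrm{Gap}_c(\hat\pi)\le X_1+\mathbb E_I\,\widehat{\mathrm{Gap}}_{c/2}(\mathsf A(x_I);x_I)+X_3.\tag{1}
$$
If the solver is $\xi$-accurate at level $c/2$, the middle term is at most $X_2+\xi$.

For each $I$, the prompts $x_I$ are i.i.d. and independent of $\mathcal D^\star$. Draw expert responses to them. Jensen's inequality shows that, for convex nondecreasing $\phi$,
$$
\mathbb E\phi(X_2)\le\mathbb E\,\phi\Big(\sup_r\big\{(P^{(m)}-\tilde P^{(m)})r-\tfrac c4(P^{(m)}+\tilde P^{(m)})r^2\big\}\Big).\tag{2}
$$

**The case $c=0$.** Apply Lemma A.1 to $X_3$ and (2) to $X_2$. Replace each remaining population law by an independent empirical law, which can only increase the expected supremum. Lemma A.2 then gives $\mathbb EX_i\le2\mathfrak R_m$ for $i=1,2,3$. With (1), this proves Theorem 4.4(a) and the expectation bound in (b).

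For the tail bound take $\phi(t)=e^{\theta t}$ with $\theta\ge0$. The suprema that dominate $X_1,X_2,X_3$ depend on $m$, $2m$ and $m$ independent points. Each has mean at most $2\mathfrak R_m$ and changes by at most $2/m$ when one point changes. The bounded differences inequality gives
$$
\mathbb Ee^{\theta(X_i-2\mathfrak R_m)}\le e^{\theta^2\sigma_i^2/2},\qquad(\sigma_1,\sigma_2,\sigma_3)=(1,\sqrt2,1)/\sqrt m.
$$
Let $\sigma=\sum_i\sigma_i$. Hölder's inequality with exponents $\sigma/\sigma_i$ gives $\mathbb Ee^{\theta(X_1+X_2+X_3-6\mathfrak R_m)}\le e^{\theta^2\sigma^2/2}$. A Chernoff bound and $(2+\sqrt2)\sqrt2<5$ complete (b).

**The case $c>0$.** The same steps bound $\mathbb EX_1$ and $\mathbb EX_3$ by the supremum over $Q$ of the expression in Lemma A.2, with $\lambda=c/8$. The function is $\varphi(t)=t-\frac{3c}8t^2$ for $X_1$ and $\varphi(t)=t+\frac{3c}8t^2$ for $X_3$. Both are $2$-Lipschitz, so each expectation is at most $4\mathfrak R_m(c/16)$.

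By (2) and Lemma A.2, $\mathbb EX_2\le2\mathfrak R_m(c/4)\le2\mathfrak R_m(c/16)$. Summing proves the first claim of Theorem 5.1.

**Minimax upper bounds.** Let the solver approximately minimize the training gap, and send $\xi$ to $0$. Since $m\le n\le4m$, anchored classes satisfy $\mathfrak R_m(\lambda)\le4\mathfrak R_n(\lambda)$. This gives the constants $24$ and $40$. ∎

## B Proof of the Lower Bounds in Theorems 4.5 and 5.1

Fix points $z_i=(x_i,y_i)$ for $i\in[n]$, with repetitions allowed. For uniform signs $\epsilon\in\{\pm1\}^n$, define $P_\epsilon$ as follows. Draw $i$ uniformly, and output $z_i$ if $\epsilon_i=1$ and $(x_i,y_0)$ otherwise. The prompt law does not depend on $\epsilon$, so we may reveal it to the learner.

Let $V$ be the set of indices never drawn in the $n$ samples. It is independent of $\epsilon$, and it contains each index with probability $p=(1-1/n)^n\ge1/4$. Let $\epsilon'$ be $\epsilon$ with the signs in $V$ reversed.

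The two sign vectors produce the same data. Using the same learner randomness, they therefore produce the same $Q=Q_{\hat\pi}$. Let $g,g'\ge0$ be its gaps against $P_\epsilon$ and $P_{\epsilon'}$. Given the drawn indices, $\epsilon'$ is uniform, so $\mathbb Eg=\mathbb Eg'$. By anchoring,
$$
(P_\epsilon-P_{\epsilon'})r=\frac1n\sum_{i\in V}\epsilon_ir(z_i).\tag{3}
$$

**The case $c=0$.** Testing with $r$ and $-r$ shows that (3) is at most $g+g'$. Take the supremum over $r$ and apply Jensen's inequality over $V$:
$$
2\,\mathbb Eg\ge p\,\mathbb E\sup_r\frac1n\sum_i\epsilon_ir(z_i).
$$
The supremum over the points $z_i$ gives $M_n(0)\ge\mathfrak R_n/8$.

**The case $c>0$.** Test with $-r^2\in\mathcal R$. Since $cr^4\le r^2$, we get $Qr^2\le2g+3P_\epsilon r^2$. Testing with $\pm r$ then gives
$$
|(P_\epsilon-Q)r|\le g+\tfrac c2(P_\epsilon+Q)r^2\le2g+\frac{2c}n\sum_ir(z_i)^2 .
$$
The same holds for $\epsilon'$ and $g'$. By (3) and Jensen's inequality over $V$,
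$$
4\,\mathbb Eg\ge\mathbb E\sup_r\frac1n\sum_i\big(p\epsilon_ir(z_i)-4c\,r(z_i)^2\big)\ge\frac14\,\mathbb E\sup_r\frac1n\sum_i\big(\epsilon_ir(z_i)-16c\,r(z_i)^2\big).
$$
The last step uses $p\ge1/4$ and $0\in\mathcal R$. Hence $M_n(c)\ge\mathfrak R_n(16c)/16$. ∎

## C Proof of Proposition 4.2

Let $h^k=r^k+\frac c2(r^k)^2$, which takes values in an interval of length $2$. At each prompt, Hoeffding's lemma gives
$$
D_{\rm KL}(\pi^\star\|\pi^k)-D_{\rm KL}(\pi^\star\|\pi^{k+1})=\frac{\pi^\star h^k}\beta-\log\pi^ke^{h^k/\beta}\ge\frac{(\pi^\star-\pi^k)h^k}\beta-\frac1{2\beta^2}.
$$
Sum over $k$ and average over $U$. The training gap is convex in the policy, so the returned mixture has training gap at most
$$
\frac1K\sum_k\hat J_c(\pi^k,r^k;U)\le\frac1K\sum_k\hat J_c(\pi^\star,r^k;U)+\frac{\beta D}K+\frac1{2\beta}\le\widehat{\mathrm{Gap}}_c(\pi^\star;U)+\sqrt{2D/K}.\qquad∎
$$

## D Proof of Proposition 4.3

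We index responses by sets of prompts, as in the multiclass examples of Daniely and Shalev-Shwartz (2014). Let $\rho$ be uniform on $\mathcal X=[2n]$, and let $\mathcal Y=\{y^\star\}\cup\{y_C:C\subseteq\mathcal X\}$. The expert always answers $y^\star$ and $\pi^{\rm ref}$ is uniform, so $D=\log(4^n+1)\le2n$.

Let $\mathcal R=\{0\}\cup\{\pm r_C:C\subseteq\mathcal X\}$, where
$$
r_C(x,y^\star)=\frac12+\frac1{4\sqrt n}\Big(\mathbf 1[x\in C]-\frac{|C|}{2n}\Big),\qquad r_C(x,y_{C'})=\mathbf 1[C'=C,\ x\notin C].
$$
This class is anchored at $y_{\mathcal X}$.

**Complexity.** The constant part of $r_C(\cdot,y^\star)$ contributes at most $1/(2\sqrt n)$ to $\mathfrak R_n$, and the perturbation at most $1/(4\sqrt n)$. The remaining indicators have disjoint supports. Bounding their largest signed sum by the root of the sum of squares shows that they contribute at most $1/\sqrt n$. Hence $\mathfrak R_n\le2/\sqrt n$.

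**Iterates.** Let $S$ be the set of observed prompts and $\hat\rho$ their empirical law. We show by induction that $\pi^k\propto\pi^{\rm ref}e^{(k-1)r_S/\beta}$.

On every $x\in S$, such a policy gives $y^\star$ a common probability $1-q<1$ and gives each other response probability $q4^{-n}$. The training payoff of $r_C$ is therefore
$$
q\Big[\frac12+\frac1{4\sqrt n}\Big(\hat\rho(C)-\frac{|C|}{2n}\Big)-4^{-n}\hat\rho(\mathcal X\setminus C)\Big]\ge0 .
$$
Observed prompts have $\hat\rho(x)\ge1/n$, so adding one to $C$ strictly increases the payoff. Adding an unobserved prompt strictly decreases it. Thus $r_S$ is the unique best response, which completes the induction.

**Gap.** For $x\notin S$ we have $r_S(x,y_S)=1>r_S(x,y^\star)$, so $\pi^k(y^\star|x)\le1/2$. These prompts have probability at least $1/2$. Since $r_{\mathcal X}=\frac12\mathbf 1[y=y^\star]$, we obtain $J_0(\pi^k,r_{\mathcal X})\ge1/8$ for every $k$. The bound passes to mixtures by linearity. ∎

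## E Proof of Corollary 5.2

Chaining gives the standard bound $\mathfrak R_m=O(\sqrt{d/m})$ for classes of pseudo-dimension $d$.

For any fixed $v\in\mathbb R^m$, we have $\mathbb E\exp\big(2\lambda\sum_i(\epsilon_iv_i-\lambda v_i^2)\big)\le1$. A family of $M$ vectors therefore has offset complexity at most $\log M/(2\lambda m)$.

On any $m\ge d$ points, $\mathcal R$ has a sup-norm cover of radius $d/m$ and size at most $(2em^2/d^2)^d$ (Anthony and Bartlett, 1999, Theorem 12.2). For $\lambda\le1$, passing to this cover costs at most $3d/m$. Hence $\mathfrak R_m(\lambda)=O\big(d\log(em/d)/(\lambda m)\big)$. Apply Theorems 4.4 and 5.1. ∎

## F Proof of Theorem 6.1

We may assume $\kappa L\le1$, since otherwise the claimed bound exceeds $2$.

Let $F(w)=Pf(w;\cdot)$. This function is convex, with $F(0)=0$ and
$$
F(w)=\mathbb E_xD_{\rm KL}(\pi^\star\|\pi_w)-\mathbb E_xD_{\rm KL}(\pi^\star\|\pi^{\rm ref})\ge-D.
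$$
Its derivative is $F'(w)v=(Q_{\pi_w}-P)v$. Since $\|v\|_\infty\le\|v\|$, Hoeffding's lemma gives
$$
F(w+v)\le F(w)+F'(w)v+\tfrac12\|v\|^2.\tag{4}
$$
Put $G_0=F$ and $G_s=F+\Omega_s$. Each $\Omega_s$ is Lipschitz with constant at most $2\kappa L\le2$.

### F.1 Key Lemma

**Lemma F.1.** Conditionally on the stages before $s$, every $w\in W$ satisfies
$$
\mathbb E\,G_s(w_s)\le G_s(w)+\kappa\|w-w_{s-1}\|+17/n .
$$

*Proof.* Add an independent demonstration $z_N$, and define $w_T$ by the same rule for all $T\subseteq[N]$. Let $T$ be uniform. Set $\epsilon_j=1$ if $j\notin T$ and $\epsilon_j=-1$ otherwise. Write $f_j=f(\cdot;z_j)+\Omega_s$ and $u_j=\mathbb E_T[w_T\mid j\notin T]$.

Each $u_j$ has the law of $w_s$ and is independent of $z_j$. Therefore
$$
\mathbb E\,G_s(w_s)=\mathbb E\,\frac1N\sum_jf_j(u_j).
$$

Fix $z_1,\dots,z_N$, with $z_j=(x_j,y_j)$, and let $\nu_j=\delta_{x_j}\otimes\pi_{u_j}(\cdot|x_j)-\delta_{z_j}$. Define
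$$
\ell_j(v)=f(u_j;z_j)+\nu_j(v-u_j)+\Omega_s(v).
$$
This function is convex, lies below $f_j$, equals $f_j$ at $u_j$, and does not depend on $T$. Jensen's inequality gives
$$
\frac1N\sum_jf_j(u_j)\le\mathbb E_T\frac2N\sum_{j\notin T}\ell_j(w_T)\le\mathbb E_T\frac2N\sum_{j\in T}f_j(w_T)+\mathbb E_T\frac2N\sum_j\epsilon_j\ell_j(w_T).\tag{5}
$$

In the last sum we may subtract $\ell_j(w_{s-1})$ from $\ell_j(w_T)$, because $\mathbb E_T\epsilon_j=0$. That term is then at most $\mathbb E_T[Z\|w_T-w_{s-1}\|]$, where
$$
Z=\frac2N\Big(\sup_{r\in\mathcal R}\sum_j\epsilon_j\nu_jr+2\Big|\sum_j\epsilon_j\Big|\Big)\in[0,8].
$$
Sampling a response from each $\pi_{u_j}(\cdot|x_j)$ and applying Jensen's inequality shows that $\mathbb E_TZ\le4\mathfrak R_N+4/\sqrt N$. Since $n/L\le N\le n$, we have $\mathfrak R_N\le L\mathfrak R_n$. It follows that $\kappa\ge\mathbb E_TZ+14\sqrt{L/N}$.

Changing one sign changes $Z$ by at most $16/N$. By the bounded differences inequality,
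$$
\Pr_T(Z>\kappa)\le e^{-196L/128}\le4^{-L}\le1/(Bn).
$$
The diameter of $W$ is at most $2B$. Hence the last term of (5) is at most $\kappa\,\mathbb E_T\|w_T-w_{s-1}\|+16/n$.

By the near-optimality of $w_T$, the right side of (5) is therefore at most
$$
\frac1N\sum_jf_j(w)+\kappa\|w-w_{s-1}\|+17/n.
$$
Take the expectation over $z_1,\dots,z_N$. ∎

### F.2 Detailed Proof

Let $e_s=G_s(w_s)-\inf_WG_s$, so that $e_0\le D$. Note that $G_s=G_{s-1}+2\kappa\|\cdot-w_{s-1}\|$. Every $w\in W$ with $G_s(w)\le G_s(w_{s-1})$ thus satisfies
$$
2\kappa\|w-w_{s-1}\|\le G_{s-1}(w_{s-1})-G_{s-1}(w)\le e_{s-1}.
$$
Apply Lemma F.1 along a minimizing sequence of such points. This gives $\mathbb Ee_s\le\frac12\mathbb Ee_{s-1}+17/n$, and so
$$
\mathbb Ee_L\le2^{-L}D+34/n\le35/n .
$$

Fix $r\in\mathcal R$, and put $\gamma=n^{-1/2}$ and $v=\frac\gamma B(Br-w_L)$. Then $w_L+v\in W$ and $\|v\|\le2\gamma$. Convexity gives $F'(w_L)w_L\ge F(w_L)-F(0)\ge-D$. Consequently,
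$$
F'(w_L)v\le-\gamma J_0(\pi_{w_L},r)+\gamma/n.
$$
By (4) and the Lipschitz bound on $\Omega_L$,
$$
-e_L\le G_L(w_L+v)-G_L(w_L)\le-\gamma J_0(\pi_{w_L},r)+\gamma/n+2\gamma^2+4\kappa L\gamma .
$$
Divide by $\gamma$, take the supremum over $r$, and take expectations. Since $L\ge2$,
$$
\mathbb E\,\mathrm{Gap}_0(\pi_{w_L})\le4\kappa L+\frac{38}{\sqrt n}\le L^2\Big(16\,\mathfrak R_n+\frac{82}{\sqrt n}\Big).\qquad∎
$$
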